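# An Order-Optimal Online Bidding Approach for I.I.D. FTR Auctions with Win-only Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study repeated bidding for one financial transmission right (FTR). The clearing price and the revenue are bounded, i.i.d. across rounds, and arbitrarily dependent within a round. Under smoothness assumptions, Chen *et al.* bounded the $N$-round regret by $\tilde O(N^{(d+1)/(d+2)})$, where $d$ is the near-optimality dimension. We give an algorithm that observes only the auctions it wins and needs neither the horizon nor a smoothness constant. It uses ordinary bids if the mean payoff is continuous or prices lie on a known finite grid. Otherwise it must be allowed to decline ties. Its expected regret is $O(\sqrt N)$ uniformly over distributions and $o(\sqrt N)$ for each fixed distribution. If the price has a bounded density and suboptimal local maxima are bounded away from the optimal value, the regret is $O(N^{d/(d+1)})$ for $d>0$ and $O(\log^2N)$ for $d=0$. These rates follow from one bound in terms of a sequence of widths of near-optimal sets. For every such sequence and every horizon, we prove that the bound is minimax optimal up to an absolute constant. We also determine the corresponding minimax regret under full information.**

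***Index Terms*—Financial transmission rights, online learning, censored feedback, minimax regret.**

## I. Introduction

### A. Background

An FTR pays its holder the congestion rent on a transmission path. A price-taking bidder acquires it when the bid reaches the clearing price, and then earns the rent minus that price. Competitors also forecast congestion, so the price and the rent are dependent. Bidding the expected rent is therefore not optimal in general, and the mean payoff may have many peaks.

Chen *et al.* [1] learn the bid with a tree-based bid searching (TBS) algorithm, which runs in $O(N\log N)$ time. Under two smoothness assumptions, their main result [1, Theorem 2] bounds the regret on a high-probability event by

$$O\big(N^{(d_c+1)/(d_c+2)}(\log N)^{1/(d_c+2)}\big),\tag{1}$$

where $d_c$ is the near-optimality dimension. Even for $d_c=0$, this has order $\sqrt{N\log N}$. We ask which rate is optimal and which feature of the market determines it.

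### B. Related Work

The rate (1) comes from continuum-armed bandits [2], [3]. Potfer and Perchet [4] recently refined such bounds for Lipschitz bandits and experts. Their experts model requires every realized payoff to be Lipschitz, whereas an auction payoff is a step function.

For dependent prices and values, Baltaoglu, Tong and Zhao [5] proved $O(\sqrt{N\log N})$ regret with full information and a Lipschitz mean, together with an $\Omega(\sqrt N)$ lower bound. Weed, Perchet and Rigollet [6] and Feng, Podimata and Syrgkanis [7] treat values that are seen only after a win. Their adversarial bounds have order $\sqrt N$, up to logarithmic factors that depend on the spacing of prices. The faster stochastic rates of [6], [8] require the value to be independent of the price.

Three results are closest to ours. Zhao and Chen [9] obtain $O(\sqrt{N\log(KN)})$ regret and a gap-dependent bound for $K$ arms with one-sided feedback. For first-price auctions in which the competing bid is always revealed, Cesa-Bianchi *et al.* [10] obtain $O(\sqrt N)$ under any joint distribution. With the same feedback, Achddou, Cappé and Garivier [11] obtain $O(N^{1/3+\epsilon})$ under independence and regularity conditions. Playing the most informative surviving action is the idea of [9], [12], and exploiting local increments of the empirical payoff is the idea of [11]. We use both.

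Under full information, fast rates for empirical risk minimization are classical [13], [14]. Hanneke and Xu [15] proved an $o(n^{-1/2})$ excess risk for each fixed distribution in VC classification. These results do not apply when a low bid hides the data needed to correct it.

### C. Scope and Contributions

We treat the single-FTR learning problem of [1], in the i.i.d. model and with the bid convention of Section II. The contributions are as follows.

1. We propose descending-cap bidding (DCB), which uses win-only feedback and $O(N\log N)$ expected time. We bound its expected regret for every distribution and horizon (Theorem 1).
2. The bound is $o(\sqrt N)$ for every fixed distribution, so it is of smaller order than (1) and the square-root guarantees above. Under a bounded price density and a condition on local maxima, the exponent in (1) falls to $d_c/(d_c+1)$, with no logarithmic factor when $d_c>0$ (Corollary 1).
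3. We prove a matching minimax lower bound for every sequence of widths (Theorem 2). We also determine the minimax regret when all outcomes are published, as they are in [1] (Theorem 3).

Unlike a generic bandit method, DCB reads the price that it pays. This is less information than the model of [1] provides. We make no claim for a bidder who sees only net payoffs, and we do not address the portfolio problem of [1].

Section II gives the model, Section III the algorithm, Section IV the results, and Section V two examples. Section VI concludes, and the appendices contain the proofs.

## II. Problem Modelling

### A. Preliminary

In round $n$, let $\pi_n\in[0,1]$ be the clearing price and $X_n\in[-1,1]$ the unit revenue minus that price, normalized as in [1]. The pairs $(\pi_n,X_n)$ are i.i.d. with an arbitrary unknown law $P$. Under *win-only feedback*, the bidder sees the pair after a win and otherwise learns only that the bid lost. Under *full information*, the pair is always seen.

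An ordinary bid $b\in[0,1]$ wins when $\pi\le b$. For $b>0$ we also allow the bid $b^-$, which wins when $\pi<b$.

*Remark 1:* Ordinary bids can implement $b^-$ in two cases. If prices lie on a known finite grid, bid between $b$ and the preceding grid point. If the mean payoff is continuous on $[0,1]$, bid $b$ and disregard wins at price exactly $b$. The expected payoff is then unchanged. Assumption 2 of [1], with the dissimilarity a power of the Euclidean distance as proposed there, implies this continuity. Outside these two cases, our upper bounds assume that $b^-$ is available.

Let $\mathcal B$ be the set of all bids, ordered by inclusion of their winning sets. For bids $a\le b$, write $[a,b]$ for the set of *bids* between them. Write $(a,b]$ for the set of *prices* won by $b$ but not by $a$. Define

$$\mu(b)=\mathbb E[X\mathbb 1\{b\text{ wins}\}],\qquad V(a,b]=\mathbb E[X^2\mathbb 1\{\pi\in(a,b]\}].$$

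The order on $\mathcal B$ is complete, so $\mathcal B$ is compact in the order topology. By dominated convergence, $\mu$ and $V(0,\cdot\,]$ are continuous in that topology. Thus $\mu$ attains a maximum $\mu^*$, which equals its supremum over ordinary bids.

The gap of a bid is $\Delta(b)=\mu^*-\mu(b)\in[0,1]$. The regret of [1, Eq. (17)] is

$$R_N=\sum_{n=1}^N\mathbb E\,\Delta(b_n).$$

### B. Widths of Near-optimal Sets

For $k\ge0$, let $\epsilon_k=2^{-k}$ and define the *shell*

$$\mathcal S_k=\{b\in\mathcal B:\epsilon_k/2<\Delta(b)\le\epsilon_k\}.$$

Call an interval of bids *anchored* if it contains an optimal bid. The $k$th *width* of $P$ is

$$W_k=\inf\sum_i\max\{V(\alpha_i,\beta_i],\ \epsilon_k\},\tag{2}$$

where the infimum is over finite covers of $\mathcal S_k$ by anchored intervals $[\alpha_i,\beta_i]$. We call each summand the *cost* of its interval. The width measures the noise in comparing the bids of a shell with nearby optimal bids.

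An empty shell has width zero, and $\mathcal B$ itself is anchored. Hence $W=(W_k)$ is a *profile*, by which we mean a sequence $w$ with $w_k\in\{0\}\cup[\epsilon_k,1]$ for all $k$. For a profile $w$, put $\tau_k=w_k/\epsilon_k^2$ and

$$\Gamma_N(w)=\sum_{k\ge0}\epsilon_k\psi_N(\tau_k),\qquad \psi_N(\tau)=\tau\ln\Big(1+\frac N\tau\Big),\quad\psi_N(0)=0.\tag{3}$$

The function $\psi_N$ is increasing and concave, with $(\ln2)\min\{\tau,N\}\le\psi_N(\tau)\le N$. Let $\mathcal P(w)$ be the class of laws satisfying $W_k\le w_k$ for every $k$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## III. Online Learning Approach for FTR Bidding

A bid $u$ reveals the payoff of every lower bid. DCB therefore holds a high bid, called the cap, and lowers it when the data justify doing so.

Given a sample $(\pi_i,X_i)$ and $\lambda\in\Lambda=\{\frac12,\frac14,\frac18,\dots\}$, define

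$$S(a,b]=\sum_{\pi_i\in(a,b]}X_i,\qquad Q(a,b]=\sum_{\pi_i\in(a,b]}X_i^2,\qquad G_\lambda=-\lambda S-\lambda^2Q.$$

At threshold $\ell$, a bid $a<b$ *refutes* $b$ if $G_\lambda(a,b]>\ell$ for some $\lambda\in\Lambda$.

**Run$(u,j,r)$.**

1. Draw $T\sim\mathrm{Poisson}(2^j)$ and $\ell\sim\mathrm{Uniform}[60r,60r+1]$, independently of each other and of everything else.
2. Bid $u$ for $T$ rounds.
3. Using these rounds as the sample, return the highest unrefuted bid $u'\le u$.

Step 3 involves only auctions that were won. Bid $0$ is never refuted, and the status of a bid depends only on the sample points that it wins. Thus $u'$ exists, and it is either $u$ or $x^-$ for an observed price $x$.

**DCB.** Set $u_0=1$. Let $\nu(J)$ be the largest power of two dividing $J$. In stage $J=1,2,\dots$, execute

$$u_j\leftarrow\mathrm{Run}(u_{j-1},\,j,\,J-j+1)\qquad\text{for }j=\max\{1,J-2\nu(J)+1\},\dots,J.$$

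We call $j$ the *level* of a run and $J-j+1$ its *depth*.

The threshold is proportional to the logarithm of elapsed time over sample size, a calibration in the spirit of MOSS [16]. As time passes, old levels are recomputed with stricter thresholds. Poisson sample sizes are the standard device for making disjoint price ranges independent. The random threshold makes it unlikely that a marginal refutation leaves the cap just below an optimal bid.

## IV. Performance Assessment

### A. Performance of the DCB Algorithm

#### 1) Regret Analysis

***Theorem 1:*** *Under win-only feedback, for every law $P$ and every $N\ge1$, DCB satisfies*

$$R_N\le C\,\Gamma_N(W)=C\sum_{k:\,W_k>0}\frac{W_k}{\epsilon_k}\ln\Big(1+\frac{N\epsilon_k^2}{W_k}\Big).$$

*Proof.* See Appendices A and B.

The algorithm knows neither $W$ nor $N$, and the optimal bid need not be unique. The next result turns the bound into rates.

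***Corollary 1:*** *The regret of DCB has the following properties.*

*(a) $R_N\le C\sqrt N$ for all $P$ and $N$.*

*(b) $R_N=o(\sqrt N)$ for every fixed $P$.*

*(c) Suppose that $W_k\le A\epsilon_k^{1-d}$ for all $k$, where $A\ge1$ and $d\in[0,1]$. Then $R_N=O(N^{d/(d+1)})$ if $d>0$, and $R_N=O(\log^2N)$ if $d=0$. The constants depend only on $A$ and $d$.*

*(d) The hypothesis of (c) holds for some $A$ if all of the following hold:*

- *the price has a bounded density;*
- *$\{b\in[0,1]:\Delta(b)\le\epsilon\}$ can be covered by $O(\epsilon^{-d})$ intervals of length $\epsilon$;*
- *for some $\epsilon_*>0$, every local maximizer of $\mu$ on $[0,1]$ with gap below $\epsilon_*$ is optimal.*

*Proof.* See Appendix C.

The second condition in (d) is the near-optimality condition behind (1), with $d=d_c$, for a dissimilarity proportional to $|b-b'|$. The third holds whenever $\mu$ has finitely many local maximum values. Parts (a) and (b) need none of these conditions.

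#### 2) Computational Complexity

Sort the distinct positive prices won in a run as $x_1<\dots<x_m$, and apply Page's CUSUM recursion [17]:

$$Z_\lambda(0)=0,\qquad Z_\lambda(i)=\max\{0,\ Z_\lambda(i-1)+G_\lambda(x_i^-,x_i]\}.$$

A bid that wins exactly the first $i$ of these prices is refuted if and only if $Z_\lambda(i)>\ell$ for some $\lambda$. Since $G_\lambda\le\lambda T$, only $\lambda\ge1/T$ matters. A run therefore costs $O(1+T\log(T+1))$ arithmetic operations.

The first $J$ stages contain at most $2\sum_{i\le J}\nu(i)=O(J\log J)$ runs. If $2^J\ge2N$, Chebyshev's inequality for the last run of stage $J$ gives

$$\mathbb P(\text{stages }1,\dots,J\text{ contain fewer than }N\text{ rounds})\le4\cdot2^{-J}.\tag{4}$$

In expectation, $N$ rounds thus require $O(N\log N)$ operations and $O(\log N\log\log N)$ changes of bid.

### B. Optimality

***Theorem 2:*** *For every profile $w$ and every $N\ge1$, every policy with win-only feedback satisfies*

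$$\sup_{P\in\mathcal P(w)}R_N\ge c\,\Gamma_N(w).$$

*This holds even if the policy knows $w$ and $N$ and sees the prices of lost auctions.*

*Proof.* See Appendix D.

Hence DCB is minimax optimal, up to one absolute constant, on all classes $\mathcal P(w)$ and at all horizons simultaneously. In particular, the rates of Corollary 1(c) cannot be improved under its hypothesis.

The last theorem measures the value of also seeing the revenue of lost auctions.

***Theorem 3:*** *Under full information, for every profile $w$ and every $N\ge1$,*

$$c\sum_k\epsilon_k\min\{\tau_k,N\}\ \le\ \inf_{\text{policies}}\ \sup_{P\in\mathcal P(w)}R_N\ \le\ C\sum_k\epsilon_k\min\{\tau_k,N\}.$$

*Proof.* See Appendix E.

The upper bound is a localization argument of the kind in [13], [14]. The main content is the lower bound for every profile.

For $w_k=\epsilon_k^{1-d}$ with $d>0$, both feedback models have minimax regret $\Theta(N^{d/(d+1)})$. On these classes DCB is therefore order-optimal in the information model of [1] as well. For $d=0$ the models separate: the rate is $\Theta(\log N)$ with full information and $\Theta(\log^2N)$ with win-only feedback.

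## V. Examples

Table I compares the guarantees on two markets with uniform prices. In each, $\mathbb E[X\mid\pi=x]=-\Delta'(x)$ almost everywhere, and the noise is arbitrary subject to $|X|\le1$. Both satisfy Corollary 1(d), and the first has two optimal bids. The entries are proved bounds, not simulation results.

**TABLE I. Regret Guarantees, with $d_c$ Taken for the Euclidean Distance**

| Gap $\Delta(b)$ | $d_c$ | Bound (1) | DCB |
|---|---|---|---|
| $(b-\frac14)^2(b-\frac34)^2$ | $1/2$ | $O(N^{3/5}\log^{2/5}N)$ | $O(N^{1/3})$ |
| $\frac14\lvert b-\frac12\rvert$ | $0$ | $O(\sqrt{N\log N})$ | $O(\log^2N)$ |

## VI. Conclusion

For a single FTR with bounded i.i.d. outcomes and the bids of Section II, the widths (2) determine the minimax regret up to absolute constants under both feedback models. One tuning-free algorithm attains the win-only rate for every profile and keeps the linearithmic running time of TBS in expectation. The constants have not been optimized and are large. Nonstationary markets and budgets shared among several FTRs are outside this analysis.

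## Appendix A. Analysis of One Run

Condition on the past of a run with input $u$ and mean length $n$. Its outcomes, including those not observed, form a Poisson process with intensity $nP$. Its threshold $\ell$ is independent of them and uniform on some $[\ell_0,\ell_0+1]$ with $\ell_0>0$.

Let $I$ be a price set $(a,b]$ with one endpoint fixed and the other moving outward. By independent increments, for bounded $f$,

$$M_f(I)=\exp\Big(\sum_{\pi_i\in I}f(X_i)-n\,\mathbb E\big[(e^{f(X)}-1)\mathbb 1\{\pi\in I\}\big]\Big)$$

is a positive martingale with mean one. Its paths are continuous on $\mathcal B$, so suprema can be restricted to rational bids and the endpoints. Ville's maximal inequality gives

$$\mathbb P\big(\sup\nolimits_I\ln M_f(I)\ge x\big)\le e^{-x}.\tag{5}$$

For $|y|\le\frac12$ we use

$$e^y-1\le y+y^2,\qquad e^{y+y^2}-1\le y+4y^2,\qquad\ln(1-y)\ge-y-y^2.\tag{6}$$

***Lemma 1:*** *If $u'<v\le u$, there are $a\le u'$ and $\lambda\in\Lambda$ with $G_\lambda(a,v]>\ell$ and $G_\lambda(u',v]>0$.*

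*Proof.* A bid $a$ refutes $b$ exactly when $-S(a,b]>\phi(Q(a,b])$, where

$$\phi(x)=\inf_{\lambda\in\Lambda}(\lambda x+\ell/\lambda)\ge2\ell.$$

The function $\phi$ is positive and concave, hence subadditive. So refutation is transitive.

The bid $v$ is refuted. Starting from it, pass repeatedly to a refuting bid. Each step strictly increases $S(0,\cdot\,]$, which takes finitely many values. We therefore reach an unrefuted bid $a$, necessarily at most $u'$, that refutes $v$ with some $\lambda$. As $u'$ is unrefuted, $G_\lambda(a,u']\le\ell<G_\lambda(a,v]$. Subtraction finishes the proof. ∎

The next lemma bounds the probability that the cap stays too high.

***Lemma 2:*** *Let $q$ be optimal, $q\le\beta$, $V(q,\beta]\le w$ and $0<\epsilon\le w$. Then*

$$\mathbb P\big(q<u'\le\beta,\ \Delta(u')>\epsilon/2\big)\le\exp\Big(\ell_0+1-\frac{n\epsilon^2}{128w}\Big).$$

*Proof.* Choose $\lambda\in\Lambda$ with $\epsilon/(32w)<\lambda\le\epsilon/(16w)$, and take $f(x)=\lambda x+\lambda^2x^2$. On the event, $q$ does not refute $u'$, so the sum of $f(X_i)$ over $(q,u']$ is at least $-\ell$. By (6),

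$$\ln M_f((q,u'])\ge-\ell+n\big(\lambda\epsilon/2-4\lambda^2w\big)\ge-\ell_0-1+\frac{n\epsilon^2}{128w}.$$

Apply (5). ∎

The main difficulty is that the cap may fall below a good bid. The refuting bid may be far away, yet the estimate must involve only the local variance.

***Lemma 3:*** *Let $\alpha\le v\le u$, $V(\alpha,v]\le w$, $0<\gamma\le w$ and $\Delta(v)\le\gamma$. Put $\rho=w/(n\gamma^2)$. The event $E=\{\alpha\le u'<v,\ \Delta(u')\ge2\gamma\}$ satisfies*

$$\mathbb P(E)\le C\rho\,e^{-\ell_0/9}.$$

*Proof.* Put $h(a)=\mu(v)-\mu(a)$. Then $h(a)\ge-\gamma$ for every $a$, and $h(u')\ge\gamma$ on $E$. Let

$$H=\sup_{a\in[\alpha,v]}\big(nh(a)-S(a,v]\big)\ge0.$$

As $a$ decreases, the process inside the supremum is a centered martingale with final variance at most $nw$. Doob's inequality gives $\mathbb EH^2\le4nw$.

On $E$, Lemma 1 implies $S(u',v]<0$, and hence $H\ge n\gamma$. Applying (5) and (6) with $f(x)=-\gamma x/(2w)$ yields

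$$\mathbb P(E)\le\mathbb P(H\ge n\gamma)\le e^{-1/(4\rho)}\le32\rho^2.\tag{7}$$

Let $E_\lambda$ be the part of $E$ on which the conclusion of Lemma 1 holds with a given $\lambda$. These events cover $E$. Write $y=\lambda n\gamma$. We bound $\mathbb P(E_\lambda)$ in two ways.

First, take $f(x)=\ln(1-\lambda x)$. By (6),

$$\ln M_f((a,v])\ge G_\lambda(a,v]+\lambda nh(a).$$

On $E_\lambda$, the right side is at least $y$ at $a=u'$. It is at least $\ell_0-y$ at the bid supplied by Lemma 1. Since $\max\{y,\ell_0-y\}\ge(\ell_0+y)/3$, (5) gives

$$\mathbb P(E_\lambda)\le e^{-(\ell_0+y)/3}.\tag{8}$$

Second, let $Y=\max_{a\le v}G_\lambda(a,v]$. On $E_\lambda$ we have $Y>\ell$, and every $a\in[\alpha,v]$ satisfies

$$G_\lambda(a,v]\le-\lambda S(a,v]\le\lambda(H+n\gamma)\le2\lambda H.$$

For $a\le u'$ it follows that $G_\lambda(a,v]=G_\lambda(a,u']+G_\lambda(u',v]\le\ell+2\lambda H$. Thus $\ell\in[Y-2\lambda H,Y)$ on $E_\lambda$. The threshold is independent of $(Y,H)$ and has density at most one, so

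$$\mathbb P(E_\lambda)\le\mathbb E\big[2\lambda H\,\mathbb 1\{H\ge n\gamma\}\big]\le\frac{2\lambda\,\mathbb EH^2}{n\gamma}\le8y\rho.\tag{9}$$

Take the geometric mean of (8) and (9), and sum over $\lambda$. The values of $y$ form a dyadic progression, so $\sum\sqrt y\,e^{-y/6}\le C$. Hence $\mathbb P(E)\le C\sqrt\rho\,e^{-\ell_0/6}$. Together with (7), this gives

$$\mathbb P(E)\le(32\rho^2)^{1/3}\big(C\sqrt\rho\,e^{-\ell_0/6}\big)^{2/3}\le C\rho\,e^{-\ell_0/9}.\qquad∎$$

## Appendix B. Proof of Theorem 1

Every stage recomputes a final segment of the levels. At the end of stage $J$, each stored $u_j$ with $j\ge1$ is therefore the output of a run whose input was the stored $u_{j-1}$. In particular, $u_0\ge u_1\ge\dots\ge u_J$. The schedule is deterministic, so Appendix A applies to each of these runs conditionally on its past.

***Lemma 4:*** *(i) At the end of stage $J$, with $r=J-j+1$, the stored $u_j$ was computed at a depth between $r/3$ and $r$. (ii) For each $p\in\{1,2,4,\dots\}$, each level is run at most once at a depth in $(p/2,p]$.*

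*Proof.* (i) Suppose that a level is run at depth $r'$, and let $p$ be the power of two in $[r',2r')$. The next stage divisible by $p$ occurs within $p$ stages. The level then has depth at most $r'+p\le2p$, so it is recomputed. Before that stage its depth is less than $3r'$.

(ii) For $p\le2$ the range contains one depth. For $p\ge4$, a run at depth above $p/2$ needs $\nu(J)\ge p/2$. Exactly one of $p/2$ consecutive stages has this property. ∎

Fix a nonempty shell $\mathcal S_k$. Write $\epsilon=\epsilon_k$ and $\tau=W_k/\epsilon^2\ge1$.

***Lemma 5:*** *Let $1\le j\le J$ and $r=J-j+1$. If $2^j\ge2^{15}\tau r$, then at the end of stage $J$,*

$$\mathbb P(u_j\in\mathcal S_k)\le C\tau2^{-J}.$$

*Proof.* Choose a cover in (2) of total cost at most $2W_k$. Consider one of its intervals $[\alpha,\beta]$, with optimal bid $q$ and cost $w$, and put $\tau'=w/\epsilon^2\le2\tau$. It suffices to prove $\mathbb P(u_j\in\mathcal S_k\cap[\alpha,\beta])\le C\tau'2^{-J}$ and sum over the cover.

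*Case $u_j>q$.* By Lemma 4(i), the run producing $u_j$ has $\ell_0+1\le61r$. Also $2^j/(256\tau')\ge64r$. Lemma 2 bounds the probability of this case by

$$e^{-r}e^{-2^j/(256\tau')}\le256\,e^{-r}\tau'2^{-j}\le128\,\tau'2^{-J}.$$

*Case $u_j<q$.* Put $v_s=\min\{u_s,q\}$ and $\gamma_s=\epsilon2^{s-J-2}$. We have $\Delta(v_0)=0$ and $\Delta(v_j)>\epsilon/2\ge2\gamma_j$. Let $s\in\{1,\dots,j\}$ be the first index with $\Delta(v_s)\ge2\gamma_s$. Then $\Delta(v_{s-1})<\gamma_s$, so $v_s\ne v_{s-1}$ and

$$\alpha\le u_s=v_s<v_{s-1}\le u_{s-1}.$$

For each fixed $s$, apply Lemma 3 to the run producing $u_s$, with $v=v_{s-1}$ and $\gamma=\gamma_s$. Its hypotheses $\alpha\le v$ and $\Delta(v)\le\gamma$ are determined before that run. With $t=J-s+1$, we have $\rho=2\tau'8^t2^{-J}$, and Lemma 4(i) gives $\ell_0\ge20t$. Since $e^{20/9}>9$, the probability of this case is at most

$$C\tau'2^{-J}\sum_{t\ge1}(8/9)^t\le C\tau'2^{-J}.\qquad∎$$

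We now count the rounds $n\le N$ with $b_n\in\mathcal S_k$. Choose $J_N$ with $2N\le2^{J_N}<4N$. By (4), stages after $J_N$ contribute at most $2$ in expectation. The length of a run is independent of its input, so a run at level $j$ contributes at most $2^j\,\mathbb P(u_{j-1}\in\mathcal S_k)$.

Call a run at level $j$ and depth $r$ *long* if $2^j\ge2^{17}\tau r$, and *short* otherwise.

For a long run, $2^{j-1}\ge2^{15}\tau(r+1)$, so Lemma 5 applies to its input. The mean lengths in stage $J$ sum to less than $2^{J+1}$. Long runs therefore contribute at most

$$C\sum_{J\le J_N}\min\{2^J,\tau\}\le C\psi_N(\tau).$$

Group the short runs by the range $(p/2,p]$ containing their depth. By Lemma 4(ii), the levels within a group are distinct. Each satisfies $2^j\le2^{17}\tau p$ and $2^j=2^{J+1-r}\le8N2^{-p/2}$. Short runs thus contribute at most

$$C\sum_{p=1,2,4,\dots}\min\{\tau p,\ N2^{-p/2}\}.$$

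If $\tau\ge N$, this is at most $CN\le C\psi_N(\tau)$. Otherwise, split the sum at $p_0=2\log_2(1+N/\tau)$. The terms with $p\le p_0$ sum to at most $2\tau p_0$, and the rest to at most $C\tau$. The total is again at most $C\psi_N(\tau)$.

Since $\psi_N(\tau)\ge\ln2$, the expected number of bids in $\mathcal S_k$ is at most $C\psi_N(\tau)$. Multiplying by $\epsilon_k$ and summing over nonempty shells proves Theorem 1. ∎

## Appendix C. Proof of Corollary 1

*Parts (a) and (c).* Concavity gives $\psi_N(A\tau)\le A\psi_N(\tau)$. With $y_k=N2^{-k(1+d)}$,

$$\sum_k\epsilon_k\psi_N(\epsilon_k^{-1-d})=N^{d/(1+d)}\sum_ky_k^{-d/(1+d)}\ln(1+y_k).$$

For $d>0$, the last sum lies between two positive constants depending only on $d$. For $d=0$, it is $\Theta(\log^2N)$. This proves (c). Part (a) is the case $d=A=1$.

*Part (b).* We first show that $W_k\to0$. The set of optimal bids is closed. Split its complement into maximal intervals $\mathcal G_i$ of bids, and let $p_i$ and $q_i$ be the optimal bids bounding $\mathcal G_i$ from below and above. Fix $z_i\in\mathcal G_i$.

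If there is no optimal bid below $\mathcal G_i$, set $p_i=z_i=0$ and omit the lower interval in the construction that follows. If there is none above, set $q_i=z_i=1$ and omit the upper interval.

Let $f_i=\mathbb P(\pi\in(p_i,q_i])$. These price sets are disjoint, and $0<\Delta\le f_i$ on $\mathcal G_i$. So there are countably many $\mathcal G_i$, and $\sum_if_i\le1$. The shell $\mathcal S_k$ can meet $\mathcal G_i$ only if $f_i>\epsilon_k/2$, which holds for finitely many $i$.

For each such $i$, let $\beta_{ik}$ be the highest bid in $[p_i,z_i]$ with gap at most $\epsilon_k$. Let $\alpha_{ik}$ be the lowest such bid in $[z_i,q_i]$. The anchored intervals $[p_i,\beta_{ik}]$ and $[\alpha_{ik},q_i]$ cover $\mathcal S_k\cap\mathcal G_i$. Their total cost is at most $f_i+2\epsilon_k\le5f_i$.

As $k\to\infty$, the monotone sequences $\beta_{ik}$ and $\alpha_{ik}$ converge to bids of gap zero, which must be $p_i$ and $q_i$. By continuity of $V$, the cost for each fixed $i$ tends to zero. Dominated convergence over $i$ gives $W_k\to0$.

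Now fix $\eta>0$. The finitely many $k$ with $W_k>\eta$ contribute $O(\log N)$ to $\Gamma_N(W)$. With $x_k=\epsilon_k\sqrt{N/\eta}$, the others contribute at most

$$\sqrt{\eta N}\sum_kx_k^{-1}\ln(1+x_k^2)\le C\sqrt{\eta N}.$$

Since $\eta$ is arbitrary, (b) follows.

*Part (d).* Let $L$ bound the density, so that $\mu$ is continuous on $[0,1]$. Suppose that $2\epsilon_k\le\epsilon_*$. Consider a component of the relatively open set $\{b\in[0,1]:\Delta(b)<2\epsilon_k\}$ that meets $\mathcal S_k$.

The maximum of $\mu$ over its closure is attained in the component. The maximizer is then a local maximizer with gap below $\epsilon_*$, and hence optimal. As $\mu$ varies by more than $\epsilon_k/2$ on the component, its price probability exceeds $\epsilon_k/2$.

There are thus finitely many such components. Their closures give an anchored cover of $\mathcal S_k$ in which each cost is at most twice the price probability. Therefore

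$$W_k\le2L\,\mathrm{Leb}\{\Delta\le2\epsilon_k\}=O(\epsilon_k^{1-d}).$$

The finitely many remaining $k$ are absorbed into $A$. ∎

## Appendix D. Proof of Theorem 2

We use a change of measure in the manner of Lai and Robbins [18]. The tools are the chain rule for relative entropy and the Bretagnolle–Huber inequality [19, Ch. 14–15]. The latter states that, for any two laws and any event $E$,

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.\tag{10}$$

Consider a price atom $x$ of mass $m$ at which $X=\pm\kappa$. Call $h=\mathbb E[X\mathbb 1\{\pi=x\}]$ its *drift*. If $|h|,|h'|\le\frac67m\kappa$, the bound $\mathrm{KL}\le\chi^2$ shows that changing the drift from $h$ to $h'$ contributes at most

$$4(h-h')^2/(m\kappa^2)\tag{11}$$

to the relative entropy of one outcome.

We first select well-separated scales by a standard slowly varying envelope argument. Write $a_k=w_k/\epsilon_k=\epsilon_k\tau_k$.

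***Lemma 6:*** *Let $\mathcal K$ be a finite nonempty set of indices with $w_k>0$. Let positive weights satisfy $t_{k'}\le(1+|k-k'|)t_k$ on $\mathcal K$. Then there are $k_1<\dots<k_M$ in $\mathcal K$ such that*

$$k_{i+1}\ge k_i+6,\qquad w_{k_{i+1}}\le w_{k_i}/8,\qquad\tau_{k_{i+1}}\ge8\tau_{k_i},\qquad\sum_it_{k_i}a_{k_i}\ge c\sum_{k\in\mathcal K}t_ka_k.$$

*Proof.* Call $k$ *dominant* if $a_{k'}\le2^{|k-k'|/2}a_k$ for all $k'\in\mathcal K$. Given $k'$, any $k$ maximizing $a_k2^{-|k-k'|/2}$ is dominant by the triangle inequality. It also satisfies

$$t_{k'}a_{k'}\le(1+|k-k'|)\,2^{-|k-k'|/2}\,t_ka_k.$$

Summing over $k'$ shows that the dominant indices carry a constant fraction of the total. So do those in one residue class modulo $6$, which we select. Dominance of both $k_i$ and $k_{i+1}$ gives the two ratio bounds. ∎

For selected scales, let the subscript $(i)$ stand for $k_i$. Put $g_i=\frac34\epsilon_{(i)}$ and $g_{M+1}=0$. Any gap in $[\frac78g_i,g_i]$ belongs to shell $k_i$, and $g_i-g_{i+1}>\epsilon_{(i)}/2$.

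*The laws.* Fix prices $0<x_M<\dots<x_1\le1$. Give $x_i$ mass $\frac78w_{(i)}$, with $X=\pm1$. The atoms $x_i,\dots,x_M$ have total mass at most $w_{(i)}\le1$. Put the remaining mass at $(\pi,X)=(0,0)$.

Under $P_0$, the drift at each $x_i$ is $-(g_i-g_{i+1})$. Bid $0$ is optimal, and a bid whose highest won atom is $x_i$ has gap $g_i$.

The law $P_i$ differs from $P_0$ only in having drift $+g_i$ at $x_i$. Under $P_i$, bid $x_i$ is optimal, and every lower bid has gap in $[g_i-g_{i+1},g_i]$. A bid whose highest won atom is $x_j$, with $j<i$, has gap $g_j-g_i$.

Under each law, only selected shells are nonempty. A nonempty shell $k_j$ is covered by the interval of all bids that win none of $x_1,\dots,x_{j-1}$. That interval is anchored and has cost at most $w_{(j)}$. Hence all these laws belong to $\mathcal P(w)$.

*The testing bound.* Assume $w\ne0$, as otherwise there is nothing to prove. Fix a policy, and let $R=\sup_{\mathcal P(w)}R_N$. Let $T_i$ count the bids that are at least $x_i$. Under $P_0$,

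$$R\ge\sum_i(g_i-g_{i+1})\,\mathbb E_0T_i\ge\tfrac12\sum_i\epsilon_{(i)}\mathbb E_0T_i.\tag{12}$$

A bid below $x_i$ has the same feedback law under $P_0$ and $P_i$, even if the price is revealed. By (11), the relative entropy between the two histories is at most $C\,\mathbb E_0T_i/\tau_{(i)}$. Applying (10) to $\{T_i\ge N/2\}$ gives

$$2R\ge\frac{N\epsilon_{(i)}}8\exp\big(-C\,\mathbb E_0T_i/\tau_{(i)}\big).\tag{13}$$

With a single selected scale, this already shows that $R>0$.

*Choice of scales.* Let $K$ be the integer with $32R\le N2^{-K}<64R$. Take $\mathcal K=\{0\le k\le K:w_k>0\}$ and $t_k=K-k+1$. If $\mathcal K$ is nonempty, build the laws from the scales of Lemma 6. Then (13) gives $\mathbb E_0T_i\ge c\,t_{(i)}\tau_{(i)}$, and (12) gives

$$R\ge c\sum_{k\in\mathcal K}t_ka_k.$$

This inequality is trivial if $\mathcal K$ is empty.

Finally, $\ln(1+y)\le\ln(1+B)+y/B$ for $y\ge0$ and $B>0$. Taking $B=4^{K-k}$ shows that, for $k\in\mathcal K$,

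$$\epsilon_k\psi_N(\tau_k)\le2t_ka_k+N2^{-K}2^{-(K-k)}.$$

The terms of $\Gamma_N(w)$ with $k>K$ sum to at most $N2^{-K}$. Therefore

$$\Gamma_N(w)\le2\sum_{k\in\mathcal K}t_ka_k+3N2^{-K}\le CR.\qquad∎$$

## Appendix E. Proof of Theorem 3

*Upper bound.* Let stage $j$ last an independent $\mathrm{Poisson}(2^j)$ number of rounds. Bid arbitrarily in stage $1$. In each later stage, bid the lowest maximizer $\hat b$ of $S(0,\cdot\,]$ on the preceding stage's sample, whose mean size is $n=2^{j-1}$.

Fix a nonempty shell $\mathcal S_k$ and a cover of total cost at most $2w_k$. Take one of its intervals, with optimal bid $q$ and cost $\omega=\tau'\epsilon_k^2$. If $\hat b$ lies in this interval and in the shell, then $S(q,\hat b]\ge0$ when $\hat b>q$, and $S(\hat b,q]\le0$ when $\hat b<q$.

Apply (5) and (6) with $f(x)=\pm\epsilon_kx/(4\omega)$. The probability of this event is at most $2e^{-n/(16\tau')}\le C(\tau'/n)^2$. Summing over the cover gives $\mathbb P(\hat b\in\mathcal S_k)\le C(\tau_k/n)^2$. As in (4), the expected number of bids in the shell is at most

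$$2+\sum_{j\le J_N}2^j\min\{1,C\tau_k^24^{-j}\}\le C\min\{\tau_k,N\}.$$

Multiply by $\epsilon_k$ and sum over $k$.

*Lower bound for one scale.* Fix a policy and let $R=\sup_{\mathcal P(w)}R_N$. For $w_k>0$, use the two laws of Appendix D with the single scale $k$. Over the first $\min\{N,\lceil\tau_k\rceil\}$ rounds, their relative entropy is at most $C$, even with full information. The test used for (13) gives

$$R\ge c\,\epsilon_k\min\{\tau_k,N\}.\tag{14}$$

This controls the seven terms with $k<7$. For $2^k>N$, every nonzero term equals $N\epsilon_k$. These terms sum to at most twice the largest of them, so (14) controls them too.

*Lower bound for the remaining scales.* For $7\le k\le\log_2N$, replace $w_k$ by $\min\{w_k,N\epsilon_k^2\}$. This gives a profile with a smaller class and preserves $\min\{\tau_k,N\}$. We may thus assume that $\tau_k\le N$ on this range. If the range has no nonzero term, we are done. Otherwise, select scales from it by Lemma 6 with $t_k=1$, and define $g_i$ as before.

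To each binary string of length $1,\dots,M$, assign a price interval $[x,y)$ in $(0,1)$. Choose all endpoints distinct, sibling intervals disjoint, and children strictly inside their parent.

For a string of length $i$, make each endpoint an atom of mass $m_i=w_{(i)}/8+8\epsilon_{(i)}$. At that atom let $X=\pm\kappa_i$, where $m_i\kappa_i^2=w_{(i)}/8$. Then $\kappa_i\le1$ and $m_i\kappa_i\ge\epsilon_{(i)}$. The total mass is

$$\sum_i2^{i+1}m_i\le\tfrac23+\tfrac8{31}<1.$$

Put the rest at $(0,0)$.

For $\sigma\in\{0,1\}^M$, define $P_\sigma$ as follows. The interval $[x,y)$ of the length-$i$ prefix of $\sigma$ has drift $g_i-g_{i+1}$ at $x$ and the opposite drift at $y$. All other drifts are zero. Let $I_i(\sigma)=[x,y^-]$ be the corresponding interval of bids, and let $I_0(\sigma)=\mathcal B$. Then

$$\Delta(b)=\sum_{i=1}^M(g_i-g_{i+1})\,\mathbb 1\{b\notin I_i(\sigma)\}.\tag{15}$$

The nonzero gaps are exactly the $g_i$. Shell $k_i$ lies in the anchored interval $I_{i-1}(\sigma)$, for which

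$$V=\sum_{s=0}^{M-i}2^{s+2}\,\frac{w_{(i+s)}}8\le\tfrac23w_{(i)}.$$

Hence $P_\sigma\in\mathcal P(w)$.

We finish with Assouad's averaging argument [20, Ch. 2]. Let $\sigma'$ be $\sigma$ with bit $i$ flipped. The two laws differ at four atoms for each length $j\ge i$. By (11), their relative entropy per round is at most $C\sum_{j\ge i}1/\tau_{(j)}\le C/\tau_{(i)}$.

The sets $I_i(\sigma)$ and $I_i(\sigma')$ are disjoint. For each $n\le\lceil\tau_{(i)}\rceil\le N$, (10) therefore gives

$$\mathbb P_\sigma\big(b_n\notin I_i(\sigma)\big)+\mathbb P_{\sigma'}\big(b_n\notin I_i(\sigma')\big)\ge c.$$

Average (15) over uniform $\sigma$ and sum over rounds. This yields $R\ge c\sum_i\epsilon_{(i)}\tau_{(i)}$. By Lemma 6, the last sum is at least a constant fraction of the sum over all remaining scales. ∎
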